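# Local Convergence of Sized Structured Secant Methods at Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a local convergence theory for the structured secant methods from the convex class, with unit steps and the Dennis–Gay–Welsch sizing factor, at zero-residual least-squares solutions where the Hessian is singular. The null space may have any dimension. Along some null direction the residual must have a quadratic term outside the range of the Jacobian, and this direction must satisfy an explicit stability condition. Then, from an open set of starting data, every method in the class converges with exactly the linear ratio of Newton's method for the sum of squares. Its steps approach the Newton steps in the norm of the degenerating Hessian.

For a one-dimensional null space, or a flat valley, the condition asks only that the Newton trajectory be stable and have a positive definite Hessian. In the other cases it asks for an explicit margin in addition. The error bounds persist under small perturbations of the data, down to the noise level. We also prove that no symmetric update satisfying the ordinary secant equation can follow the Newton trajectory with unit steps.

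**Key words.** structured secant, sizing, least squares, singular Hessian, bounded deterioration, NL2SOL.

## 1. Introduction.

The aim of this paper is to show what a secant method gains from structure when the problem degenerates.

Martínez [1988] proved that all structured secant methods from the convex class converge locally and q-superlinearly when the Hessian at the solution is positive definite. The unstructured methods have the same property, so that theory does not separate the two. Its neighborhoods also shrink as the Hessian approaches singularity.

At the singular solutions studied here the methods do separate. The ordinary secant equation keeps a fixed relative error, whereas the structured one becomes exact. Sizing then reduces the remaining part of the approximation at the rate at which the Hessian degenerates. We show that together they reproduce Newton's method.

### 1.1. The Sized Structured Secant Method.

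Consider the problem of minimizing $f(x)=\frac12\|R(x)\|^2$, where $R:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$. We have
$$\nabla^2f=C+S,\qquad C=J^TJ,\qquad S=\textstyle\sum_i R_i\nabla^2R_i .$$
A *state* is a pair $Z=(x,A)$, where the symmetric matrix $A$ approximates $S(x)$. One step of the method is
$$B=C(x)+A,\qquad Bs=-\nabla f(x),\qquad x_+=x+s, \tag{1.1}$$
$$y^\#=[J(x_+)-J(x)]^TR(x_+),\qquad y=y^\#+C(x_+)s, \tag{1.2}$$
$$\tau=\min\{1,\ |s^Ty^\#|/|s^TAs|\},\qquad \hat B=C(x_+)+\tau A, \tag{1.3}$$
$$A_+=\tau A+\frac{yy^T}{y^Ts}-\frac{\hat Bss^T\hat B}{s^T\hat Bs}+\phi\,(s^T\hat Bs)\,aa^T,\qquad a=\frac{y}{y^Ts}-\frac{\hat Bs}{s^T\hat Bs}. \tag{1.4}$$
We put $\tau=1$ if $s^TAs=0$. The parameter $\phi\in[0,1]$ may change at every step; $\phi=0$ gives BFGS and $\phi=1$ gives DFP. The *unsized* method has $\tau\equiv1$.

The vector $y^\#$ is due to Dennis and to Bartholomew-Biggs [1977], and the structured $y$ to Al-Baali and Fletcher [1985]. The factor $\tau$ is the one used in NL2SOL by Dennis, Gay and Welsch [1981]. We do not analyze the trust region or the model switching of that code.

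### 1.2. Standard Assumptions.

**A1:** $R$ is $C^3$ near $x_*=0$, $R(0)=0$, and $N=\ker J(0)\neq\{0\}$.

Let $X$ be the range of $J(0)$ and let $Y=X^\perp$. We use the linear coordinates $x=(u,v)$, where $u=J(0)x\in X$ and $v$ is the orthogonal projection of $x$ on $N$. Symmetric matrices are treated as bilinear forms, and a form on $N$ is extended to $\mathbb R^n$ by ignoring $u$.

For $v,v'\in N$ write
$$\tfrac12R''(0)(v,v')=b(v,v')+Q(v,v'),\qquad b(v,v')\in X,\quad Q(v,v')\in Y.$$
Abbreviate $b(v)=b(v,v)$ and $Q(v)=Q(v,v)$. To leading order, $f$ has a valley along $u=-b(v)$, in which it equals the quartic $q(v)=\frac12\|Q(v)\|^2$.

Fix $\omega\in N$ with $\|Q(\omega)\|=1$. Put $\beta=b(\omega)$ and call $\gamma=\|\beta\|^2$ the *curvature*. Let $\lambda$ be the unique root in $[2/3,1)$ of
$$\gamma(1-\lambda)^3=\lambda^2(3\lambda-2). \tag{1.5}$$
It increases with $\gamma$, from $2/3$ at $\gamma=0$ to $4/5$ at $\gamma=32$. Set
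$$t=1-\lambda,\quad p=\frac{t^2}{\lambda^2},\quad \mu=\frac1{\lambda^2}-2,\quad \rho=\frac{(2-t/\lambda^2)(3\lambda-2)\mu}{\lambda\,[2+(3\lambda-2)\mu^2]} . \tag{1.6}$$
Define $N'=\{\zeta\in N: Q(\omega)\cdot Q(\omega,\zeta)=0\}$ and four forms on $N$:
$$P(\zeta,\zeta)=4\|Q(\omega,\zeta)\|^2,\qquad H(\zeta,\zeta)=P(\zeta,\zeta)+2Q(\omega)\cdot Q(\zeta),$$
$$K(\zeta,\zeta)=4p\|b(\omega,\zeta)\|^2,\qquad W(\zeta,\zeta)=H(\zeta,\zeta)+2p\,\beta\cdot b(\zeta).$$
Thus $H=\nabla^2q(\omega)$.

**A2:** There is such an $\omega$ for which one of the following holds.

*Flat case.* $b\equiv0$ and $H\succ0$.

*Curved case.* $0<\gamma<32$, the vector $\omega$ is a critical point of $\|b(v)\|^2/\|Q(v)\|^2$, and on $N'$
$$t(W+K)\ \prec\ (1-2t)H\ \prec\ (1+\lambda)(W-K)-2|\rho|(P+K). \tag{1.7}$$

If $\dim N=1$, then $N'=\{0\}$, and A2 says only that $Q\ne0$ and $\gamma<32$. It holds whenever $R''(0)(\omega,\omega)$ makes an angle of at least $10.03^\circ$ with $X$.

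In any dimension, the left inequality in (1.7) says that the direction $\omega$ is a nondegenerate local maximizer of $\|b\|^2/\|Q\|^2$. Given such a direction with $H\succ0$, the right inequality holds once $b$ is multiplied by a small enough factor. So the curved case describes an open set of pairs $(b,Q)$. Without its last term, (1.7) is the stability condition of Newton's method (Theorem 3.2). We shall see that $|\rho|<1/4$, and clearly $\rho\to0$ as $\gamma\to0$.

### 1.3. Local Convergence at Singular Solutions.

The bounded deterioration principle of Broyden, Dennis and Moré [1973] measures the error in the matrix in one fixed norm. Martínez [1988] and Dennis, Martínez and Tapia [1989] weight that norm by the Hessian at the solution. Huschens [1994] scaled $A$ by the norm of the residual and obtained quadratic convergence on zero-residual problems. All these results need a nonsingular Hessian. The Polyak–Łojasiewicz condition, which replaces nonsingularity for Newton-type methods in Rebjock and Boumal [2023], fails under A1 and A2.

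For square systems of equations, Reddien [1978] and Griewank [1980] showed that Newton's method, which is then the Gauss–Newton method, has ratio $1/2$ at regular singularities of first order. Where that theory applies, Gauss–Newton is faster than the methods studied here. The equation $\nabla f=0$ has an irregular singularity. Griewank and Osborne [1983] analyzed Newton's method at such points for a one-dimensional null space, and our treatment of Newton's method in that case is in their spirit.

The closest results for secant methods are of two kinds. Decker and Kelley [1985] and Mannel [2021] treat Broyden's method for a one-dimensional null space, where it has the ratio of the scalar secant method. Jin, Ren, Ho and Mokhtari [2024] treat BFGS on a power of the norm of an affine map, started from the exact Hessian so that the iterates stay on a line. In both settings the secant method is strictly slower than Newton's method. We know of no earlier theorem for the convex class that allows curved valleys or null spaces of any dimension and gives Newton's ratio on an open set of starting data.

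### 1.4. Material to Follow.

In Section 2 we rescale the problem at each step and prove a substitute for bounded deterioration in the resulting moving norms. Section 3 contains the convergence theorem, the comparison with Newton's method, and the negative results for unstructured and unsized updates. In Section 4 we apply the theory to the customary start $A_0=0$ and to one-dimensional null spaces.

## 2. Bounded Deterioration in Moving Norms.

### 2.1. Rescaling.

For $\varepsilon>0$ define
$$D_\varepsilon(u,v)=(\varepsilon^2u,\varepsilon v),\qquad (x,A)^{[\varepsilon]}=(D_\varepsilon^{-1}x,\ \varepsilon^{-4}D_\varepsilon AD_\varepsilon).$$
This divides the $XX$, $XN$ and $NN$ blocks of $A$ by $1$, $\varepsilon$ and $\varepsilon^2$ respectively. The *model problem* has the residual
$$R^0(u,v)=(u+b(v),\ Q(v)),$$
which satisfies $\varepsilon^{-2}R^0(D_\varepsilon x)=R^0(x)$. We allow a perturbation $\eta\in\mathbb R^m$ of the data.

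PROPOSITION 2.1. *Suppose that A1 holds, and let $R^\varepsilon(x)=\varepsilon^{-2}[R(D_\varepsilon x)-\eta]$. Then $Z\mapsto Z_+$ is a step for $R-\eta$ if and only if $Z^{[\varepsilon]}\mapsto Z_+^{[\varepsilon]}$ is a step for $R^\varepsilon$. On bounded sets, $R^\varepsilon-R^0$ and its first two derivatives are $O(\varepsilon+\|\eta\|/\varepsilon^2)$.*

*Proof.* Under a linear change of variables $x=Dx'$ and multiplication of the residual by $\varepsilon^{-2}$, the vectors $\nabla f$, $y^\#$, $y$ are multiplied by $\varepsilon^{-4}D^T$, and $C$ becomes $\varepsilon^{-4}D^TCD$. If $A$ is transformed like $C$, then $\tau$ is unchanged and (1.1)–(1.4) keep their form. This also justifies the coordinates $(u,v)$. The estimate follows from Taylor's theorem, since every term of $R(D_\varepsilon x)$ not included in $\varepsilon^2R^0(x)$ carries a factor $\varepsilon^3$. ∎

### 2.2. Basic Lemma.

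The following is a standard argument for an attracting manifold of fixed points.

LEMMA 2.2. *Let $\Phi_\phi(Z)$ be smooth in $(Z,\phi)$ for $Z$ in a neighborhood $U$ of $\bar Z$ and $\phi\in[0,1]$. Let $\mathcal F$ be a smooth manifold through $\bar Z$ whose points are fixed by every $\Phi_\phi$. Suppose that the map $L$ induced by $\Phi_\phi'(\bar Z)$ on the quotient by the tangent space of $\mathcal F$ is independent of $\phi$ and has spectral radius less than one.*

*Then there are $\delta_0,c_0>0$ with the following property. Consider a finite or infinite iteration such that, whenever $Z_k\in U$, the next state is defined and $\|Z_{k+1}-\Phi_{\phi_k}(Z_k)\|\le d_k$. If*
$$\Sigma=\|Z_0-\bar Z\|+\textstyle\sum_kd_k\le\delta_0,$$
*then all the states are defined and $\|Z_k-\bar Z\|\le c_0\Sigma$. An infinite iteration converges to a point of $\mathcal F$. If all $d_k=0$, the convergence is geometric, uniformly in $\{\phi_k\}$.*

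*Proof.* Choose coordinates $(Z',Z'')$ centered at $\bar Z$ in which $\mathcal F=\{Z''=0\}$. Since $\mathcal F$ is fixed,
$$\Phi_\phi(Z',Z'')=\big(Z'+O(\|Z''\|),\ LZ''+O(\|Z\|\,\|Z''\|)\big)$$
uniformly in $\phi$. Take a norm in which $\|L\|<c_1<1$. In a small neighborhood of the origin,
$$\|Z''_{k+1}\|\le c_1\|Z''_k\|+c_2d_k,\qquad \|Z'_{k+1}-Z'_k\|\le c_2(\|Z''_k\|+d_k).$$
Summation bounds $\sum\|Z''_k\|$ and $\sum\|Z'_{k+1}-Z'_k\|$ by a multiple of $\Sigma$, up to and including the first exit from this neighborhood. For small $\delta_0$ there is therefore no exit. The remaining claims follow from the same two inequalities. ∎

### 2.3. The Method on the Model Problem.

Assume A2. Put $w=u+b(v)$ and $s=(s_u,s_v)$. The second-order term $S^0$ and the Hessian $M$ of the model are
$$S^0(x)(s,s)=2w\cdot b(s_v)+2Q(v)\cdot Q(s_v),$$
$$M(x)(s,s)=\|s_u+2b(v,s_v)\|^2+\nabla^2q(v)(s_v,s_v)+2w\cdot b(s_v). \tag{2.1}$$
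Note that $S^0$ is a form on $N$.

Let $E=A-S^0(x)$ and $e=E(s,\cdot)$, and let $e_X\in X$ represent the restriction of $e$ to $X$. Test (1.1) first against vectors of $X$, and then against $(-2b(v,\zeta),\zeta)$ with $\zeta\in N$. This gives
$$w+s_u+2b(v,s_v)+e_X=0,\qquad\text{so that}\qquad w_+=b(s_v)-e_X, \tag{2.2}$$
$$\nabla q(v)\cdot\zeta+\nabla^2q(v)(s_v,\zeta)+2w\cdot b(s_v,\zeta)+e(-2b(v,\zeta),\zeta)=0. \tag{2.3}$$

Since $R^0$ is quadratic, the structured secant vectors are exact: $y^\#=S^0(x_+)s$ and $y=M(x_+)s$. Put
$$F=\tau A-S^0(x_+),\qquad \Pi=I-sy^T/y^Ts.$$
The DFP update of $\hat B=M(x_+)+F$ is $\Pi^T\hat B\Pi+yy^T/y^Ts$, and this formula leaves $M(x_+)$ unchanged. Hence
$$E_+=\Pi^TF\Pi-(1-\phi)(s^T\hat Bs)\,aa^T,\qquad E_+s=0. \tag{2.4}$$
The vector $a$ vanishes when $Fs=0$. Near such states the last term of (2.4) is $O(\|Fs\|^2)$.

In both cases of A2 we have $\beta\cdot b(\omega,\zeta)=\gamma\,Q(\omega)\cdot Q(\omega,\zeta)$ for all $\zeta\in N$. Define
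$$\bar x=((p-1)\beta,\ \omega),$$
a point at which $w=p\beta$. Equation (1.5) reads $3+\gamma p=1/t$. Therefore
$$W\omega=\nabla q(\omega)/t,\qquad H\omega=3\nabla q(\omega),\qquad S^0(\bar x)\omega=(1+\gamma p)\nabla q(\omega). \tag{2.5}$$
The functional $\nabla q(\omega)$ vanishes on $N'$ and equals $2$ at $\omega$.

In the curved case, comparison of the two ends of (1.7) gives
$$\lambda W\succ K+|\rho|(P+K)\quad\text{on }N'. \tag{2.6}$$
Thus in both cases $W\succ0$ on $N$, and so $M(\bar x)\succ0$. By (2.2), (2.3) and (2.5), the Newton step at $\bar x$ has $s_v=-t\omega$ and $w_+=t^2\beta=\lambda^2p\beta$. It therefore leads to $D_\lambda\bar x$. We call the points $D_{\lambda^k}\bar x$ the *Newton trajectory*.

A *reference state* is a pair $\bar Z=(\bar x,\ S^0(\bar x)+\Theta)$. In the curved case $\Theta=0$. In the flat case $\Theta$ is any form on $N$ satisfying
$$\Theta\omega=0,\qquad \tfrac13(H+\Theta)\prec H\prec\tfrac53(H+\Theta), \tag{2.7}$$
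for example $\Theta=0$.

Let $\Phi_\phi(Z)=Z_+^{[\lambda]}$, with the step taken on the model. Let $\mathcal F$ consist of the states near $\bar Z$ in which $E$ is a form on $N$ with $Ev=0$, and in which

- $u=0$, in the flat case;
- $x=D_\alpha\bar x$ for some $\alpha$, in the curved case.

At a point of $\mathcal F$, the matrix $E$ annihilates the Newton step. So $s$ is the Newton step and $x_+=D_\lambda x$. Then $S^0(x_+)=\lambda^2S^0(x)$, $\tau=\lambda^2$, $F=\lambda^2E$, and (2.4) gives $E_+=\lambda^2E$. Hence every $\Phi_\phi$ fixes $\mathcal F$ pointwise.

Near $\bar Z$ the matrices $B$ and $\hat B$ are positive definite, all denominators are positive, and $\tau=s^Ty^\#/s^TAs<1$. Thus $\Phi_\phi$ is smooth there, and
$$F(s,s)=0. \tag{2.8}$$

It remains to check the spectral hypothesis of Lemma 2.2. A tilde will denote the value of a quantity after $\Phi_\phi$ has been applied, that is, after the step and the rescaling.

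### 2.4. Stability in a Flat Valley.

THEOREM 2.3. *In the flat case of A2, the hypotheses of Lemma 2.2 hold at every reference state.*

*Proof.* Here $\lambda=2/3$. As coordinates normal to $\mathcal F$ take $u$, the functionals $E(\xi,\cdot)$ for $\xi\in X$, and $h=E(v,\cdot)|_N$. We calculate to first order in these quantities, with coefficients evaluated at $\bar Z$.

The Newton step is $s^N=(-u,-v/3)$, and $s=s^N-B^{-1}Es^N$. Hence
$$u_+=\tfrac13E(v,\cdot)|_X,\qquad v+3s_v=(H+\Theta)^{-1}h. \tag{2.9}$$

For $\xi\in X$, the vector $\Pi\xi-\xi$ is a first-order multiple of $s$, and $Fs$ is also of first order. So (2.4) gives $E_+(\xi,\cdot)=\lambda^2E(\xi,\Pi\,\cdot)$. At $\bar Z$ the projection $\Pi$ fixes $X$ and maps $N$ into itself. After rescaling, the $XX$ block has the multiplier $\lambda^2$, and the $XN$ block has multipliers in $\{0,\lambda\}$. By (2.9), $\tilde u$ depends only on the $XN$ block.

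Finally, $v_+=-2s_v+(v+3s_v)$. Since $E_+s=0$, the functional $E_+(s_v,\cdot)=-E_+(s_u,\cdot)$ is of second order. Therefore
$$\tilde h=\lambda^{-3}E_+(v_+,\cdot)|_N=\tfrac32\,\Theta(H+\Theta)^{-1}h .$$
By (2.7), the eigenvalues of $\Theta(H+\Theta)^{-1}=I-H(H+\Theta)^{-1}$ lie in $(-2/3,2/3)$. None of these formulas involves $\phi$. ∎

### 2.5. Stability in a Curved Valley.

In a curved valley consecutive steps are not parallel, even after rescaling. The error in $A$ and the error in $x$ then act on each other at first order.

THEOREM 2.4. *In the curved case of A2, the hypotheses of Lemma 2.2 hold at the reference state.*

*Proof.* We use the coordinates $(v,w,E)$. Since $E=F=0$ at $\bar Z$, we write $E$ and $F$ for their own first variations. By (2.4) and (2.8), the linearized update is
$$E_+=\Pi^TF\Pi,\qquad F=\lambda^2E+F_S,\qquad F(s,s)=0. \tag{2.10}$$
Here $s$ and $\Pi$ take their values at $\bar Z$, and $F_S$ is the variation of $\tau S^0(x)-S^0(x_+)$, a form on $N$. The parameter $\phi$ has disappeared.

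*Step 1: bounds for $\rho$.* We have $2/3<\lambda<4/5$, so $0<2-t/\lambda^2\le27/16$. Also
$$\lambda|\rho|\le\tfrac12(2-t/\lambda^2)(3\lambda-2)|\mu|.$$
If $\mu\ge0$, then $3\lambda-2<1/8$ and $\mu\le1/4$, whence $0\le\rho<1/20$. If $\mu<0$, then $3\lambda-2\le2/5$ and $|\mu|\le7/16$, whence $-3/20<\lambda\rho<0$. With $\kappa=\lambda(1-\rho)$ it follows that
$$0<\kappa<1,\qquad 2\lambda\le1+\kappa,\qquad 0<\lambda^2(1-2\rho)\le\kappa^2. \tag{2.11}$$

*Step 2: the projection.* By (2.2), $s=-t\hat s$, where $\hat s=(\ell\beta,\omega)$ and $\ell=t/\lambda^2-2$. After rescaling, this step becomes a multiple of $\hat s_-=(\ell\beta/\lambda,\omega)$. The image of the linearized map therefore lies in the subspace $\{E\hat s_-=0\}$, to which we restrict attention. There $E$ is determined by its restriction to $X\oplus N'$, and
$$E(\hat s,\cdot)=c\,E(\beta,\cdot),\qquad c=-\ell t/\lambda>0. \tag{2.12}$$

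Let $X'$ be the orthogonal complement of $\beta$ in $X$, and note that $b(\omega,\zeta)\in X'$ for $\zeta\in N'$. Since $\ell+2\lambda=t\mu$, formulas (2.1) and (2.5) show that $M(x_+)(\hat s,\cdot)$ vanishes on $X'\oplus N'$. They also give
$$M(x_+)(\hat s,\beta)=\gamma t\mu,\qquad M(x_+)(\hat s,\hat s)=\gamma t^2\mu^2+2\lambda^2/t .$$
Let $\nu$ be the quotient of these two numbers. Then $\Pi$ fixes $X'\oplus N'$ and $\Pi\beta=\beta-\nu\hat s$. Substitution of (1.5) shows that $c\nu=\rho$.

*Step 3: four blocks of $E$ that decay independently.* The form $F_S$ vanishes when either argument lies in $X$. For $\xi,\xi'\in X'$ and $\zeta\in N'$, equations (2.10) and (2.12) give
$$\tilde E(\xi,\xi')=\lambda^2E(\xi,\xi'),\qquad \tilde E(\xi,\zeta)=\lambda E(\xi,\zeta),$$
$$\tilde E(\beta,\xi)=\lambda\kappa E(\beta,\xi),\qquad \tilde E(\beta,\beta)=\lambda^2(1-2\rho)E(\beta,\beta).$$
The last formula uses $F(\hat s,\hat s)=0$. By (2.11), all four multipliers lie in $(0,1)$. We may therefore restrict attention further, to the invariant subspace on which these blocks vanish.

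On that subspace put $g=cE(\beta,\cdot)|_{N'}$. Then $e=-tcE(\beta,\cdot)$ vanishes on $X$ and at $\omega$, and it equals $-tg$ on $N'$.

*Step 4: motion along the trajectory.* Write the variations of $v$, $s_v$ and $w$ as
$$\dot v=\alpha\omega+\theta,\qquad \dot s_v=\alpha'\omega+\theta',\qquad \dot w=\pi\beta+\xi,$$
with $\theta,\theta'\in N'$ and $\xi\in X'$. By homogeneity $\nabla^3q(\omega)\omega=2H$. Hence (2.3) and (2.2) become
$$(1-2t)H(\dot v,\zeta)+W(\dot s_v,\zeta)-2t\,\dot w\cdot b(\omega,\zeta)+e(0,\zeta)=0, \tag{2.13}$$
$$\tilde\pi=-2t\alpha'/\lambda^2,\qquad \tilde\xi=-2t\,b(\omega,\theta')/\lambda^2. \tag{2.14}$$
Moreover $\tilde\alpha=(\alpha+\alpha')/\lambda$ and $\tilde\theta=(\theta+\theta')/\lambda$.

Taking $\zeta=\omega$ in (2.13) gives $\alpha'=t^2\gamma\pi-3t(1-2t)\alpha$. So $(\alpha,\pi)$ obeys a closed $2\times2$ system, whose trace is
$$(1-3t+6t^2)/\lambda-2(1-3t).$$
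One eigenvalue is $1$, with the eigenvector $(1,2p)$ tangent to $\mathcal F$. The other is therefore
$$-2(3\lambda-2)/\lambda. \tag{2.15}$$
It lies in $(-1,0)$ because $\lambda<4/5$.

*Step 5: motion across the trajectory.* Let $\chi=2\xi\cdot b(\omega,\cdot)|_{N'}$. The variation of $S^0(x)(\omega,\cdot)|_{N'}$ is $\sigma=\chi+P\theta$. By (2.5) this functional vanishes at $\bar x$, so the variation of $\tau$ does not contribute to $F_S(\omega,\cdot)|_{N'}$. The latter thus equals $\lambda^2(\sigma-\tilde\sigma)$.

From (2.13), (2.14) and $\tilde g=(c/\lambda)F(\beta-\nu\hat s,\cdot)|_{N'}$ we obtain the closed system
$$(1-2t)H\theta+W\theta'=t(\chi+g),\qquad \tilde\theta=(\theta+\theta')/\lambda,$$
$$\tilde\chi=-K\theta'/t,\qquad \tilde g=\kappa g+\lambda\rho(\tilde\sigma-\sigma),$$
in which all forms are restricted to $N'$.

Suppose that this system has an eigenvalue $z$ with $|z|\ge1$. Then $\theta'=(\lambda z-1)\theta$, and $\chi$ and $g$ are determined by $\theta$. Hence $\theta\ne0$ and $\Gamma(z)\theta=0$, where
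$$\Gamma(z)=(1-2t)H+(\lambda z-1)W-(z^{-1}-\lambda)K-\lambda\rho\,\frac{z-1}{z-\kappa}\,\big[tP+(z^{-1}-\lambda)K\big]. \tag{2.16}$$
Replace each form by its Hermitian value at $\theta$, keeping the same letters. Then $H,W,K,P$ are real numbers with $K,P\ge0$, and $\Gamma(z)=0$. In partial fractions,
$$\Gamma(z)=\text{real constant}+\lambda Wz-\frac{\lambda K}{\kappa z}+\frac{\Lambda}{z-\kappa},\qquad \Lambda=\lambda\rho(1-\kappa)\Big[tP+\frac{1-\lambda\kappa}{\kappa}K\Big].$$
Consider the number
$$\Omega(z)=\lambda W+\frac{\lambda K}{\kappa|z|^2}-\frac{\Lambda}{|z-\kappa|^2}.$$
It equals $\operatorname{Im}\Gamma(z)/\operatorname{Im}z$ for nonreal $z$, and $\Gamma'(z)$ for real $z$.

We claim that $\Omega(z)>0$ whenever $|z|\ge1$. This is clear if $\rho\le0$. If $\rho>0$, then $\kappa<\lambda$, so $t\le1-\kappa$ and $1-\lambda\kappa\le2(1-\kappa)$. Since $|z-\kappa|\ge(1-\kappa)|z|$,
$$\frac{\Lambda}{|z-\kappa|^2}\le\lambda\rho P+2\rho\,\frac{\lambda K}{\kappa|z|^2}.$$
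The claim now follows from (2.6) and $2\rho<1$.

Consequently $\Gamma$ has no nonreal zero with $|z|\ge1$, and it increases on $(-\infty,-1]$ and on $[1,\infty)$. The left inequality in (1.7) says that $\Gamma(1)>0$. By (2.11), the last term of (2.16) has modulus at most $2|\rho|(P+K)$ at $z=-1$. The right inequality in (1.7) therefore gives $\Gamma(-1)<0$. So there is no real zero with $|z|\ge1$ either, a contradiction.

Two variables remain. The vector $\tilde\xi$ is determined by $\theta'$, and $\xi$ acts on the variables above only through $\chi$. It therefore adds only zero eigenvalues. The $N'N'$ block of $E$ is tangent to $\mathcal F$ and disappears in the quotient. ∎

## 3. Local Convergence Theory.

We can now prove the main result. Let $s_k^N$ be the Newton step for $f$ at $x_k$, and write $\|s\|_k^2=s^T\nabla^2f(x_k)s$.

THEOREM 3.1. *Suppose that A1 and A2 hold, and let $\bar Z$ be a reference state. There are $\delta,c_3>0$ with the following property. Let $0<\varepsilon\le\delta$, put $\varepsilon_k=\varepsilon\lambda^k$, and suppose that*
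$$\|(x_0,A_0)^{[\varepsilon]}-\bar Z\|\le\delta. \tag{3.1}$$
*Apply (1.1)–(1.4) to the residual $R-\eta$, with arbitrary $\phi_k\in[0,1]$.*

*(i) For every $k$ with $\|\eta\|\le\delta\varepsilon_k^2$, the $k$th state is defined, $B_k$ is positive definite, and*
$$c_3^{-1}\varepsilon_k\le\|x_k-x_*\|\le c_3\varepsilon_k,\qquad \|R(x_k)\|\le c_3\varepsilon_k^2,\qquad \|Z_k^{[\varepsilon_k]}\|\le c_3 .$$

*(ii) If $\eta=0$, then every $\nabla^2f(x_k)$ is positive definite, and*
$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\to\lambda,\qquad \frac{f(x_{k+1})}{f(x_k)}\to\lambda^4,\qquad \frac{\|s_k-s_k^N\|_k}{\|s_k^N\|_k}\to0. \tag{3.2}$$

*Proof.* Let $\hat Z_k=Z_k^{[\varepsilon_k]}$. Near $\bar Z$, a step is a smooth function of the state and of the values of the residual and its Jacobian at $x$ and $x_+$. By Proposition 2.1, as long as $\hat Z_k$ is near $\bar Z$,
$$\|\hat Z_{k+1}-\Phi_{\phi_k}(\hat Z_k)\|\le c_4(\varepsilon_k+\|\eta\|/\varepsilon_k^2).$$
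Summed over the indices in (i), the right side is at most $2c_4\delta/(1-\lambda)$. By Lemma 2.2 and Theorems 2.3 and 2.4, the states $\hat Z_k$ stay within $O(\delta)$ of $\bar Z$. At $\bar Z$ we have $v=\omega\neq0$, $B\succ0$ and $M\succ0$. For small $\delta$ this proves (i), and also the definiteness in (ii).

If $\eta=0$, then $\hat Z_k$ converges to a point of $\mathcal F$, and $R^{\varepsilon_k}\to R^0$ with two derivatives. Hence $x_k/\varepsilon_k$ and $f(x_k)/\varepsilon_k^4$ have nonzero limits, which gives the first two limits in (3.2). The third quotient is invariant under rescaling, and on the model it vanishes at every point of $\mathcal F$. ∎

The last limit in (3.2) is the condition of Dennis and Moré [1974], taken in the norm of the current Hessian.

For $\Theta=0$, condition (3.1) asks that $v_0/\varepsilon$ be near $\omega$ and that $u_0/\varepsilon^2$ be near $(p-1)\beta$. It also asks that the three blocks of $A_0-S(x_0)$ be small relative to $1$, $\varepsilon$ and $\varepsilon^2$. The admissible starting points thus fill an open region along the valley, with $x_*$ on its boundary. They do not fill a ball about $x_*$.

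Part (i) applies to nearby problems, whose residual need not vanish and whose conditioning may be arbitrarily bad. Its constants do not depend on $\eta$. For $0<\|\eta\|\le\delta\varepsilon^2$, the method reaches $\|x_k-x_*\|=O(\|\eta\|^{1/2})$ and a residual of size $O(\|\eta\|)$ after
$$\frac{\log(\varepsilon^2/\|\eta\|)}{2\log(1/\lambda)}+O(1) \tag{3.3}$$
steps. We make no claim about later steps when $\eta\ne0$.

The next theorem shows that $\lambda$ is the ratio of Newton's method, and measures how far A2 is from what that method needs.

THEOREM 3.2. *Suppose that A1 holds, and that A2 holds with $\rho$ replaced by $0$. Then Newton's method for $f$ converges with ratio $\lambda$ whenever $\varepsilon$ and $\|D_\varepsilon^{-1}x_0-\bar x\|$ are small.*

*Conversely, let $\omega$ be a critical point of $\|b\|^2/\|Q\|^2$ with $\gamma>0$ and $W\succ0$. Suppose that $\gamma>32$, or that one of the inequalities (1.7) with $\rho=0$ is strictly reversed at some vector of $N'$. Then the linearization at $\bar x$ of the rescaled Newton iteration on the model has an eigenvalue of modulus greater than one.*

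*Proof.* In the flat case, Newton's method on the model is $(u,v)\mapsto(0,2v/3)$. In the curved case, its linearization is given by Steps 4 and 5 above with $g=0$ and $\rho=0$. The first assertion then follows as in Theorem 3.1.

If $\gamma>32$, the eigenvalue (2.15) is less than $-1$. For real $z$ the matrix $\Gamma(z)$ is symmetric. It is positive definite for large positive $z$ and negative definite for large negative $z$. If $\Gamma(1)$ has a negative eigenvalue, or $\Gamma(-1)$ has a positive one, then $\Gamma(z)$ is singular for some real $z$ with $|z|>1$. A null vector yields the required eigenvector. ∎

We turn to the separate roles of structure and sizing. Say that $\{x_k\}$ *follows* $(\bar x,\lambda')$, where $0<\lambda'<1$, if there are $\varepsilon_k>0$ with $\varepsilon_{k+1}/\varepsilon_k\to\lambda'$ and $D_{\varepsilon_k}^{-1}x_k\to\bar x$. The sequences of Theorem 3.1(ii) follow $(\bar x,\lambda)$, with $\omega$ replaced by a nearby direction in the flat case. Their rescaled states are bounded.

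THEOREM 3.3. *Suppose that A1 and A2 hold.*

*(i) Let $x_{k+1}=x_k+s_k$ and $B_ks_k=-\nabla f(x_k)$, where the $B_k$ are any symmetric matrices satisfying $B_{k+1}s_k=\nabla f(x_{k+1})-\nabla f(x_k)$. Then $\{x_k\}$ does not follow $(\bar x,\lambda)$. In the flat case it can follow $(\bar x,\lambda')$ only if $\lambda'^3+\lambda'^2=1$, that is, $\lambda'=0.7548\ldots$*

*(ii) In the curved case with $\gamma\ne1+\sqrt2$, no run of the unsized structured method follows $(\bar x,\lambda)$ with bounded rescaled states $Z_k^{[\varepsilon_k]}$.*

*Proof.* (i) The symmetry of $B_{k+1}$ gives
$$s_{k+1}^T[\nabla f(x_{k+1})-\nabla f(x_k)]+s_k^T\nabla f(x_{k+1})=0. \tag{3.4}$$
Divide by $\varepsilon_k^4$ and pass to the limit. Then (3.4) holds for the model at the points $\bar x$, $D_{\lambda'}\bar x$ and $D_{\lambda'^2}\bar x$. In the flat case it reads $2(\lambda'-1)[\lambda'(\lambda'^3-1)+\lambda'^3]=0$, which gives the stated equation.

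Now let $\lambda'=\lambda$, so that both steps are Newton steps. Put $T=\frac12(R^0)''$ and drop the superscript $0$. Since the residual is quadratic,
$$\nabla f_+-\nabla f=M_+s-J_+^TT(s,s)-2T(s,\cdot)^T(R_+-R).$$
Because $M_+s_+=-\nabla f_+$, the left side of (3.4) equals
$$-(J_+s_+)\cdot T(s,s)-2T(s,s_+)\cdot(R_+-R).$$
The four vectors in this expression are
$$T(s,s)=t^2(\beta,Q(\omega)),\qquad T(s,s_+)=\lambda T(s,s),$$
$$J_+s_+=-\lambda^2(p\beta,2tQ(\omega)),\qquad R_+-R=(\lambda^2-1)(p\beta,Q(\omega)).$$
So the expression is $\lambda^2t^2(p\gamma+2t)+2\lambda t^2(1-\lambda^2)(p\gamma+1)>0$, contradicting (3.4).

(ii) Suppose that such a run exists. Pass to a subsequence along which two consecutive rescaled states converge, together with $\phi_k$. In each limit state, $E\hat s_-=0$ by the secant equation, and $E\hat s=0$ because the limiting step is the Newton step. These two vectors span the plane $V=\operatorname{span}\{\beta,\omega\}$. Hence, as forms on $V$,
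$$B_+=M_+,\qquad \hat B=M_++(1-\lambda^2)S^0(\bar x).$$

Choose coordinates on $V$ in which $M_+=I$. Then $\hat B=I+ll^T$, where $l\ne0$ and $l^T\beta=0$. Since $s\in V$, the update (1.4) restricts to $V$, and it dominates the BFGS update. The determinant formula for BFGS gives
$$1=\det B_+\ge\frac{1+\|l\|^2}{1+(l^Ts)^2/\|s\|^2}.$$
Thus $s$ is parallel to $l$, so $0=M_+(\hat s,\beta)=\gamma t\mu$. This forces $\lambda=1/\sqrt2$, and (1.5) then gives $\gamma=1+\sqrt2$. ∎

In a flat valley, the ratio $0.7548\ldots$ costs about $44\%$ more iterations than the ratio $2/3$.

## 4. Applications.

### 4.1. The Zero Initial Matrix.

In practice one takes $A_0=0$, which need not satisfy (3.1). The range of matrices allowed in (2.7) is wide enough to cover this start for a large class of problems.

THEOREM 4.1. *Suppose that A1 holds, $b\equiv0$, $\|Q(\omega)\|=1$, and*
$$|Q(\omega)\cdot Q(\zeta)|<\tfrac43\|Q(\omega,\zeta)\|^2\qquad\text{for all nonzero }\zeta\in N. \tag{4.1}$$
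*Then, for some $\delta>0$, the conclusions of Theorem 3.1 hold whenever $A_0=0$, $\varepsilon\le\delta$ and $\|D_\varepsilon^{-1}x_0-(0,\omega)\|\le\delta$. Here $\lambda=2/3$ and $\varepsilon_k=\frac12\varepsilon\lambda^{k-1}$ for $k\ge1$.*

*Proof.* Condition (4.1) says that $\frac13P\prec H\prec\frac53P$. In particular $P$ and $H$ are positive definite.

On the model, $P\omega=2\nabla q(\omega)$, so the first step from $(0,\omega)$ leads to $(0,\omega/2)$. We have $\tau A=0$ and $y=\frac32\hat Bs$. After rescaling by $1/2$, the new matrix $A$ is a form on $N$, and for every $\phi$ the $NN$ block of $B$ is
$$H+\Theta=P+\frac{P\omega\,\omega^TP}{2P(\omega,\omega)} .$$
This matrix maps $\omega$ to $H\omega$ and agrees with $P$ on $N'$. So (2.7) holds, and we have reached a reference state. By Proposition 2.1, the true state after one step is as close to it as we wish when $\delta$ is small. Now apply Theorem 3.1. ∎

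Suppose that the components of $Q$ in an orthonormal basis are nonzero multiples of squares of linear functionals, or zero. Then $Q(\omega)\cdot Q(\zeta)=\|Q(\omega,\zeta)\|^2$. So (4.1) holds whenever the functionals that do not vanish at $\omega$ span the dual of $N$. This covers the singular function of Powell [1962], for which $\dim N=2$ and $b\equiv0$.

It also covers the residuals $R_i(x)=\psi(a_i^Tx)$, where $\psi\in C^3$, $\psi(0)=\psi'(0)=0\ne\psi''(0)$, and the vectors $a_i$ span $\mathbb R^n$. Phase retrieval with a vanishing signal is an example, and a weak signal can be absorbed in $\eta$. Here $N=\mathbb R^n$. Along every direction outside finitely many hyperplanes, all sufficiently close starting points give the ratio $2/3$ when $\eta=0$, and the count (3.3) otherwise. The ratio does not depend on $n$ or on the $a_i$.

### 4.2. One-Dimensional Null Spaces.

Following an idea of Griewank [1980] and Mannel [2021], we use preliminary steps to enter the valley from almost any direction.

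THEOREM 4.2. *Suppose that A1 holds, $\dim N=1$, $Q\ne0$ and $\gamma<32$. For every $\hat x$ outside a proper algebraic subset of $\mathbb R^n$ there is $r_0>0$ with the following property. Start at $r\hat x$, where $0<r<r_0$, and take two Gauss–Newton steps.*

*(i) If these are followed by a suitable number of Newton steps, independent of $r$, and then by (1.1)–(1.4) started with $A=S(x)$, the limits (3.2) hold.*

*(ii) There is an absolute constant $\gamma_0>0$ such that, if $\gamma<\gamma_0$, the limits (3.2) also hold when (1.1)–(1.4) is started at once with $A=0$.*

*Proof.* Let $T=\frac12R''(0)$ and $\hat x=(\hat u,\hat v)$. Write the first step as $s=(-r\hat u+r^2u_1,\ r\zeta)$. As $r\to0$, the affine function $r^{-2}(R+Js)$ of $(u_1,\zeta)$ converges to
$$u_1+T(\hat x,\hat x)+2T(\hat x,(-\hat u,\zeta)).$$
Its linear part is injective if the $Y$ component of $T(\hat x,\omega)$ is nonzero. In that case $D_r^{-1}x_1$ tends to a limit $(u_1,v_1)$ that is rational in $\hat x$. At $\hat x=\omega$ we get $v_1=\omega/2$. So outside a proper algebraic set the limit exists and $v_1\neq0$.

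On the model, the second Gauss–Newton step leads to $(0,v_1/2)$. After rescaling, and changing the sign of $\omega$ if necessary, this point is $(0,\omega)$. It suffices to show that, from this point, the model iteration comes arbitrarily close to a rescaled copy of $\bar Z$, uniformly in $\{\phi_k\}$. Proposition 2.1 then transfers the finitely many steps to the true problem for small $r$, and Theorem 3.1 applies. We identify $v$ with its coordinate along $\omega$.

(i) Let $\varrho=\beta\cdot w/v^2$, which initially equals $\gamma$. By (2.2) and (2.3), a Newton step gives
$$s_v=-v/(3+\varrho),\qquad w_+=s_v^2\,\beta,\qquad \varrho_+=\gamma/(2+\varrho)^2 .$$
The last map is bounded and nonincreasing on $[0,\infty)$. Hence the even and the odd iterates converge, to limits satisfying
$$\varrho'(2+\varrho'')^2=\gamma=\varrho''(2+\varrho')^2.$$
If $\varrho'\neq\varrho''$, then $\varrho'\varrho''=4$ and $\gamma=4\varrho'+16+16/\varrho'\ge32$, which is excluded. So $\varrho$ tends to the fixed point $\gamma p$, and $w/v^2\to p\beta$.

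(ii) The model iteration stays in a plane containing $\beta$ and $\omega$. It is therefore the iteration for the residual $(u+\beta v^2,\ v^2)$ with scalar $u$ and $\beta$. Adjoin $\beta$ to the state as a constant coordinate, and rescale by $\lambda(\beta^2)$ at each step. The states with $w=p\beta v^2$ and $E=0$ form a smooth manifold of fixed points. At $\beta=0$ the quotient map is the one in Theorem 2.3, so Lemma 2.2 applies there.

When $\beta=0$, the first step from $((0,\omega),0)$, rescaled by $1/2$, lands on the reference state, as in Theorem 4.1. For $\beta^2$ below some $\gamma_0$, it therefore lands within the range of Lemma 2.2 for every $\phi$. The later states approach the manifold geometrically, uniformly in $\{\phi_k\}$. The planar problem has no parameter other than $\beta$, so $\gamma_0$ is absolute. ∎

We have not computed $\gamma_0$. The behavior of the method for $\gamma\ge32$, and at singularities where $Q$ vanishes identically, is not settled here.
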